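# THE EXACT ERROR EXPONENT OF COMPRESSIVE MATCHED SUBSPACE DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how likely the projection residual test is to miss a signal lying outside a known $d$-dimensional subspace, given $m>d$ measurements with i.i.d. sub-gaussian entries. For every subspace, the residual has the lower tail of a chi-square variable with $m-d$ degrees of freedom, up to a constant rescaling and an exponentially small error floor. We find the exact worst-case exponent of this floor. For random signs the floor is $(1/2+o(1))^m$, already at $m=d+1$. As a consequence, both Tikhomirov's theorem on the singularity of random sign matrices and the Rudelson–Vershynin bound on the least singular value hold on every subspace, uniformly in the ambient dimension.

*Index Terms* – Compressive measurements, error exponent, singularity of random matrices, least singular value.

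## 1. INTRODUCTION

Let $S\subset\mathbb R^n$ be a known subspace of dimension $d$, and let $v_\perp$ be the component of a signal $v$ orthogonal to $S$. We want to decide between

$$\mathcal H_0: v_\perp=0\qquad\text{and}\qquad \mathcal H_1: v_\perp\ne0 \tag{1}$$

from $m$ random linear measurements. Without noise, $d+1$ Gaussian measurements never err. Discrete sampling matrices are cheaper to store and apply, but they can map $v$ exactly into the image of $S$. We ask how often this happens, or nearly happens, for the worst subspace.

Zhang and Balzano [1], following [2, 3], analyze the residual test for sub-gaussian matrices. Their detection guarantee requires $m>2ed$. Their experiments use entries in $\{0,\pm\sqrt{3/n}\}$ and suggest that $m>d$ is enough, without any incoherence assumption. We prove this for i.i.d. entries, with the best possible exponent. For their matrices, the worst-case probability of a miss is $(2/3+o(1))^m$ for every $m>d$.

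When $S$ and $v$ span a coordinate subspace, this is a classical question about matrices with independent entries. Rudelson and Vershynin [4] found the lower tail of the least singular value up to an error $e^{-cm}$. Tikhomirov [5] proved that a square sign matrix is singular with probability $(1/2+o(1))^m$, and Jain, Sah and Sawhney [6] treated all finitely supported laws. Sharper forms of the tail in the square case appear in [7, 8].

On a general subspace the relevant matrix has dependent entries, and less is known. The universality results of [9, 10] concern $m-d$ proportional to $m$. The products in [11] have a square random factor. Conditioning on all but $m$ columns gives an i.i.d. matrix plus a deterministic shift. For signs, the theorem of Bourgain, Vu and Wood [12] then gives the singularity bound $(1/\sqrt2+o(1))^m$, the best we know of. Conditioning alone cannot give the optimal tail, which fails for arbitrary shifts [13].

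Our proof uses the compressible vectors of [4] and the Brascamp–Lieb approach to small ball probabilities of [14]. From [5] we take the strategy of sorting directions by a concentration threshold and counting them by choosing a direction at random; see also [15]. There are two new steps. A single high moment of a Fourier integral replaces the coordinate-by-coordinate averaging of [5] (Lemma 9). A Gaussian identity, related to volume sampling [16], reduces every $m-d$ to one-dimensional estimates (equation (7)).

## 2. TEST STATISTIC

Let $U\in\mathbb R^{n\times d}$ have orthonormal columns spanning $S$. We observe $x=Av+\xi$, with sampling matrix $A=B/\sqrt n\in\mathbb R^{m\times n}$ and noise $\xi$. The detector of [1] declares $\mathcal H_1$ when

$$T=\|(\mathbb I_m-\mathcal P_{AU})x\|^2>\eta_\sigma , \tag{2}$$

where $\mathcal P_{AU}$ projects onto the column space of $AU$. We do not assume that $AU$ has full rank.

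Under $\mathcal H_1$, put

$$\ell=m-d,\qquad p=d+1,\qquad W=[\,U,\ v_\perp/\|v_\perp\|\,],\qquad X=BW,\qquad Y=BU .$$

Without noise,

$$T=\frac{\|v_\perp\|^2}{n}D^2,\qquad D=\min\{\|Xz\|: z\in\mathbb R^p,\ z_p=1\}. \tag{3}$$

If $B$ is Gaussian, the last column of $X$ is independent of $Y$, so $D^2\sim\chi^2_\ell$. Otherwise these are in general dependent, and $\mathcal P_{AU}$ cannot be treated as a fixed projection. We work instead with the rows of $X$, which are i.i.d.

## 3. MAIN RESULTS

We write $M_i$ for the $i$th row of a matrix $M$, and $M_I$ for the submatrix with rows in $I$. The sub-gaussian norm is $\|\cdot\|_{\Psi_2}$.

**Condition 1.** The entries of $B$ are independent copies of a sub-gaussian variable $\beta$ with mean zero and variance one.

**Condition 2.** The noise is independent of $B$. Its entries are i.i.d. with mean zero, variance $\sigma^2$ and $\|\xi_i\|_{\Psi_2}\le K_1\sigma$.

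With $\beta'$ an independent copy of $\beta$, define

$$\rho_1=\max_a\mathbb P(\beta=a),\qquad \rho_\ell=\max\{\mathbb P(\beta=0),\ \mathbb P(\beta=\beta')\}\quad(\ell\ge2).$$

Then $\rho_1^2\le\rho_2\le\rho_1<1$. Constants $C,c>0$ may change from line to line. They depend on the law of $\beta$ and on fixed parameters such as $\varepsilon$, but never on $n,m,d,S$ or $v$.

### 3.1. Noiseless Data

Let

$$P^*_{m,d}(t)=\sup\ \mathbb P\Big(T\le t^2\,\frac{m-d}{n}\|v_\perp\|^2\Big),$$

where the supremum is over all $n>d$, all $d$-dimensional $S\subset\mathbb R^n$ and all $v\notin S$.

**Theorem 1.** *Assume Condition 1. For every $\varepsilon>0$ there is $C$ such that, for all $m>d\ge0$ and $t\ge0$,*

$$P^*_{m,d}(t)\le (Ct)^{\ell}+C(\rho_\ell+\varepsilon)^m . \tag{4}$$

*Both terms are necessary: for $0\le t\le1$,*

$$P^*_{m,d}(t)\ge\max\{(t/3)^\ell,\ \rho_\ell^{\,m+1}\}. \tag{5}$$

Setting $t=0$ gives the error exponent of the noiseless test.

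**Corollary 1.** *With $\eta_\sigma=0$, the worst-case probability of a miss is $(\rho_{m-d}+o(1))^m$ as $m\to\infty$, uniformly in $d<m$.*

The theorem also controls all directions of a subspace at once.

**Corollary 2.** *Let $W\in\mathbb R^{n\times p}$ have orthonormal columns, $p\le m$ and $\ell=m-p+1$. Then, for all $t\ge0$,*

$$\mathbb P\Big(s_{\min}(BW)\le t\big(\sqrt m-\sqrt{p-1}\big)\Big)\le(Ct)^\ell+C(\rho_\ell+\varepsilon)^m .$$

*In particular, an $n\times n$ matrix formed from any $n-m$ fixed linearly independent real rows and the $m$ rows of $B$ is singular with probability at most $(\rho_1+o(1))^m$ as $m\to\infty$, uniformly in $n$.*

For $W=\mathbb I$, this recovers the bound of [4] for each fixed law, and the theorem of [5] for signs.

The proof rests on four lemmas, proved after Section 5. In them, $W$ is any $n\times p$ matrix with orthonormal columns, and $X=BW$ has the stated number of rows. We take $\varepsilon$ small and put

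$$\tau=(\rho_1+\varepsilon)^p,\qquad q(z,s)=\mathbb P(|\langle X_1,z\rangle|\le s).$$

A vector is *$(r,\delta)$-compressible* if it is within distance $\delta$ of a vector with at most $r$ nonzero entries.

**Lemma 1.** *Fix $\kappa>0$. If $X$ has $m$ rows and $m-p+1\ge\kappa m$, then $\mathbb P(s_{\min}(X)\le c\sqrt m)\le C(\rho_2+\varepsilon)^m$.*

**Lemma 2.** *There are constants $\gamma,\alpha,\delta_1\in(0,1)$ with the following properties. Call a row short if its norm is at most $\gamma\sqrt p$. A given row is short with probability at most $\tau$. If $X$ has $m\in[p,2p]$ rows, then with probability at least $1-C(\rho_2+\varepsilon)^p$, either some row is short or $\|X^Ty\|>\delta_1\sqrt p$ for every $(\alpha m,\delta_1)$-compressible unit vector $y$.*

**Lemma 3.** *There is a constant $L$ such that, if $X$ has $p-1$ rows, then with probability at least $1-C(\rho_2+\varepsilon)^p$,*

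$$q(z,s)\le Ls\quad\text{for all unit } z\text{ and all } s\ge\max\{\tau,\ \|Xz\|/\sqrt p\}.$$

**Lemma 4.** *Let $X$ have $p-1$ rows, let $g\sim N(0,\mathbb I_{p-1})$ be independent of $X$, and let $t>0$. If the first $p-1$ columns of $X$ are linearly independent, let $z$ solve $Xz=tg$, $z_p=1$. Otherwise put $\|z\|^{-1}=0$. Then $\mathbb E\|z\|^{-2\ell}\le(C\ell/p)^\ell$ for all integers $1\le\ell\le p$.*

We also use the following bound, obtained by integrating the distribution function:

$$\mathbb P(|Z|\le u)\le Lu\ \text{ for all } u\ge s\quad\Longrightarrow\quad \mathbb E e^{-Z^2/2s^2}\le3Ls. \tag{6}$$

*Proof of Theorem 1.* The lower bound (5) is proved in Section 4. For (4), we may assume that $m$ is large. It suffices to obtain $O(\varepsilon)$ in place of $\varepsilon$.

Choose $\kappa\le1/2$ so small that $\binom m\ell\varepsilon^{-\ell}\le(1+\varepsilon)^m$ whenever $\ell\le\kappa m$. If $\ell>\kappa m$, then (4) follows from Lemma 1 and $D\ge s_{\min}(X)$. So let $\ell\le\kappa m$, which gives $\ell\le p\le m\le2p$. We may assume $0<t\le\delta_1$: larger $t$ is trivial, and $t=0$ follows by a limit. Put

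$$\Omega_t=\{D\le t\sqrt\ell,\ \operatorname{rank}Y=d\}.$$

*Step 1: an identity.* Suppose $\operatorname{rank}Y=d$, and let the columns of $V\in\mathbb R^{m\times\ell}$ be an orthonormal basis of $\ker Y^T$. Split the rows into sets $I,J$ with $|I|=d$ and $|J|=\ell$. Complementary minors of an orthogonal matrix have equal absolute value, so

$$|\det V_J|=|\det Y_I|\big/\det(Y^TY)^{1/2}.$$

Suppose this is nonzero, and let $z(g)$ solve $X_Iz=tg$, $z_p=1$.

We integrate $e^{-\|Xz\|^2/2t^2}$ over $\{z_p=1\}$ in two ways. Completing the square gives $(2\pi t^2)^{d/2}e^{-D^2/2t^2}\det(Y^TY)^{-1/2}$. Substituting $X_Iz=tg$ and comparing the results gives

$$e^{-D^2/2t^2}\,|\det V_J|=\mathbb E_g\prod_{i\in J}e^{-\langle X_i,z(g)\rangle^2/2t^2},\qquad g\sim N(0,\mathbb I_d). \tag{7}$$

Let $\mathcal G_I$ be the event of Lemma 3 for $X_I$, and put

$$s=\max\Big\{\tau,\ \frac{t\max(1,\|g\|/\sqrt p)}{\|z(g)\|}\Big\}.$$

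Condition on $X_I$ and $g$. The rows in $J$ remain independent. On $\mathcal G_I$, applying (6) to $\langle X_i,z(g)\rangle/\|z(g)\|$ shows that each factor in (7) has mean at most $3Ls$.

By Lemma 4, Cauchy–Schwarz and $\mathbb E\|g\|^{2\ell}\le(3p)^\ell$, we have $\mathbb Es^\ell\le\tau^\ell+(Ct\sqrt{\ell/m})^\ell$. Since $e^{-D^2/2t^2}\ge e^{-\ell/2}$ on $\Omega_t$, it follows that

$$\mathbb E\big[\mathbf 1_{\Omega_t\cap\mathcal G_I}|\det V_J|\big]\le(C\tau)^\ell+\big(Ct\sqrt{\ell/m}\big)^\ell. \tag{8}$$

*Step 2: the sum of the minors.* Suppose that $\Omega_t$ and the event of Lemma 2 hold, and that no row is short. A unit vector $y\in\ker Y^T$ satisfies $\|X^Ty\|\le D\le\delta_1\sqrt p$. Hence it is not $(\alpha m,\delta_1)$-compressible.

The set $\Gamma=\{i:\|V_i\|^2\le\ell/(\alpha m)\}$ omits fewer than $\alpha m$ indices, so $V_\Gamma^TV_\Gamma\succeq\delta_1^2\mathbb I$. The Cauchy–Binet formula and Hadamard's inequality give

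$$\delta_1^{2\ell}\le\sum_{J\subset\Gamma,\,|J|=\ell}(\det V_J)^2\le\Big(\frac{\ell}{\alpha m}\Big)^{\ell/2}\sum_{|J|=\ell}|\det V_J| .$$

Sum (8) over the $\binom m\ell\le(em/\ell)^\ell$ sets $J$. Adding the failure probabilities of Lemma 2 and of all the $\mathcal G_I$, we obtain

$$\begin{aligned}\mathbb P(\Omega_t,\ \text{no short row})&\le(Ct)^\ell+(C\sqrt m\,\tau)^\ell+C\binom m\ell(\rho_2+\varepsilon)^p\\&\le(Ct)^\ell+C(\rho_\ell+O(\varepsilon))^m .\end{aligned} \tag{9}$$

The last line uses the choice of $\kappa$ and, for $\ell\ge2$, the bound $\tau^2\le(\rho_2+3\varepsilon)^p$.

*Step 3: short rows and rank.* If $\operatorname{rank}Y<d$, consider the first column lying in the span of its predecessors. This shows that $\{\operatorname{rank}Y<d\}$ is covered by $d$ events of the form $\Omega_0$ for smaller subspaces. Each of them has at least two surplus measurements.

A short row occurs with probability at most $m\tau$. Together with (9), Lemma 1 and this covering, that proves (4) for all $\ell$ with $\rho_1$ in place of $\rho_\ell$. In particular, the case $\ell=1$ is complete.

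Now let $2\le\ell\le\kappa m$. Deleting a row cannot increase $D$, and the deleted row is independent of the others. Applying the bound just proved to the remaining rows gives

$$\begin{aligned}\mathbb P(D\le t\sqrt\ell,\ \text{some row is short})&\le m\tau\big[(Ct)^{\ell-1}+C(\rho_1+\varepsilon)^{m-1}\big]\\&\le(Ct)^\ell+(m\tau)^\ell+Cm\tau^2 .\end{aligned}$$

With (9), this yields $\mathbb P(\Omega_t)\le(Ct)^\ell+C(\rho_2+O(\varepsilon))^m$. Using the covering once more removes the rank condition. $\square$

*Proof of Corollary 2.* For $\ell>\varepsilon m$, use Lemma 1. Otherwise, let $z$ be a unit vector attaining $s_{\min}(X)$. Let $u=G/\|G\|$, where $G\sim N(0,\mathbb I_p)$ is independent of $X$.

With conditional probability at least $e^{-3\ell}$, we have $\langle G,z\rangle^2\ge\ell$ while the component of $G$ orthogonal to $z$ has squared norm at most $2p$. In that case $\langle u,z\rangle^2\ge\ell/(3m)$. If also $s_{\min}(X)\le t\ell/\sqrt m$, then the signal $Wu$ and the subspace $W(u^\perp)$ have $D\le t\sqrt{3\ell}$. Applying Theorem 1 for each fixed $u$ gives

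$$\mathbb P\big(s_{\min}(X)\le t\ell/\sqrt m\big)\le e^{3\ell}\big[(Ct)^\ell+C(\rho_\ell+\varepsilon)^m\big].$$

Now use $\sqrt m-\sqrt{p-1}\le\ell/\sqrt m$ and $\ell\le\varepsilon m$, and rescale $\varepsilon$. For the last assertion, let $W$ span the kernel of the fixed rows. $\square$

### 3.2. Noisy Data

With noise, each surplus measurement adds one power of the noise-to-signal ratio to the miss bound, until the error floor is reached.

**Theorem 2.** *Assume Conditions 1 and 2, and fix $\varepsilon>0$. There are $C,c>0$, depending also on $K_1$, such that for all $m>d$, $\mu\ge C$ and $\eta_\sigma=\mu^2\sigma^2(m-d)$,*

$$\mathbb P(T>\eta_\sigma\mid\mathcal H_0)\le e^{-c\mu^2\ell}+C(\rho_\ell+\varepsilon)^m,$$

$$\mathbb P(T\le\eta_\sigma\mid\mathcal H_1)\le\Big(\frac{C\mu\sigma\sqrt n}{\|v_\perp\|}\Big)^{\ell}+C(\rho_\ell+\varepsilon)^m .$$

Thus the energy scale $n\sigma^2$ of [1, 2] suffices all the way down to $m=d+1$.

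*Proof.* By Corollary 2, $AU$ has full rank except with probability $C(\rho_2+\varepsilon)^m$. Given such an $A$, the norm $Z=\|(\mathbb I_m-\mathcal P_{AU})\xi\|$ satisfies $\mathbb P(Z>u\sigma\sqrt\ell)\le e^{-cu^2\ell}$ for $u\ge C$, by Lemma 5(a) below. This proves the first bound.

Let $T_0$ be the noiseless statistic and $t=\mu\sigma\sqrt n/\|v_\perp\|$. A miss implies either $\sqrt{T_0}\le2\sqrt{\eta_\sigma}$, or that for some $j\ge1$ both $\sqrt{T_0}\le2^{j+1}\sqrt{\eta_\sigma}$ and $Z>2^{j-1}\sqrt{\eta_\sigma}$ hold. On the full rank event, its probability is therefore at most

$$P^*_{m,d}(2t)+\sum_{j\ge1}P^*_{m,d}(2^{j+1}t)\,e^{-c4^{j-1}\mu^2\ell}.$$

Insert (4) and sum. $\square$

## 4. EXTREMAL EXAMPLES

The first three examples prove (5).

*Flat subspaces.* Let the columns of $W$ be normalized indicators of disjoint blocks. As the block length grows, $X$ converges in law to a Gaussian matrix and $D^2$ converges to $\chi^2_\ell$. For $t\le1$, we have $\mathbb P(\chi_\ell^2\le t^2\ell)\ge\mathbb P(\chi^2_1\le t^2)^\ell\ge(t/3)^\ell$.

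*Sparse signals.* For $v=e_1$ and $v=e_1-e_2$, the event $Bv=0$ has probability $\mathbb P(\beta=0)^m$ and $\mathbb P(\beta=\beta')^m$, respectively. Hence $P^*_{m,d}(0)\ge\rho_2^m$.

*Zero-sum signals.* Let $m=d+1$, and let $E\subset\mathbb R^{m+1}$ consist of the vectors whose entries sum to zero. With probability at least $\rho_1^{m+1}$, the first row of $B$ is constant. Then $B$ annihilates a nonzero $z\in E$.

Choose $v$ uniformly on the unit sphere of $E$, and put $S=E\cap v^\perp$. Almost surely $\langle z,v\rangle\ne0$, which forces $T=0$. By Fubini's theorem, some fixed pair $(S,v)$ is missed with probability at least $\rho_1^{m+1}$.

| Law of $\beta$ | Base for $m=d+1$ | Base for $m\ge d+2$ |
|---|---|---|
| Random signs | $1/2$ | $1/2$ |
| Sparse law used in [1] | $2/3$ | $2/3$ |
| Standardized Bernoulli$(1/3)$ | $2/3$ | $5/9$ |

For the last law, a square i.i.d. matrix is singular with probability $(5/9+o(1))^m$ by [6]. So the worst subspace can be exponentially worse than a coordinate subspace.

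Finally, independent isotropic sub-gaussian rows, as assumed in [1], are not enough near $m=d$. Let each row of $B$ be zero with probability $1/2$ and $N(0,2\mathbb I)$ otherwise. For $m\le2d$, the test then misses with probability at least $1/2$.

## 5. CONCLUSION

For i.i.d. sub-gaussian sampling, the residual test is reliable on every subspace as soon as $m>d$. Theorem 1 gives the order of its lower tail and the exact exponential rate of its error floor. The argument does not determine the best constant $C$ or the subexponential factor in the floor.

## Proof of Main Results

Write $\mathcal L(Z,s)=\sup_a\mathbb P(\|Z-a\|\le s)$, and let $b$ be a vector of independent copies of $\beta$. The constants $C_0,c_0,u_0$ do not depend on $\varepsilon$.

**Lemma 5** (standard facts).

(a) [17, Theorem 5.39] *If an $N\times p$ matrix $M$ has independent isotropic sub-gaussian rows, then $\mathbb P(\|M\|>\Lambda\sqrt{\max(N,p)})\le e^{-c_0\Lambda^2\max(N,p)}$ for $\Lambda\ge C_0$. The constants depend only on the sub-gaussian norm. This applies to $X$, uniformly in $W$.*

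(b) (Taylor expansion) *$|\mathbb Ee^{iu\beta}|\le e^{-u^2/4}$ for $|u|\le u_0$.*

(c) (Berry–Esseen) *If $y'$ is a nonzero subvector of $y$, then $\mathcal L(\langle b,y\rangle,s)\le C_0(s+\|y'\|_\infty)/\|y'\|$.*

(d) (Geometric Brascamp–Lieb inequality [18], Gaussian form) *For $G\sim N(0,\mathbb I_p)$ and measurable $f\ge0$, with products over the nonzero rows of $W$,*

$$\mathbb E\prod_jf(\langle G,W_j\rangle)\le\prod_j\Big(\mathbb Ef(\|W_j\|G_1)^{1/\|W_j\|^2}\Big)^{\|W_j\|^2}.$$

(e) (Markov's inequality) *If $\mathbb E[e^{-Z_i^2/2h^2}\mid Z_1,\dots,Z_{i-1}]\le a$ for $i\le N$, then $\mathbb P(\sum_i Z_i^2\le s^2)\le e^{s^2/2h^2}a^N$.*

**Lemma 6.** *For all $\varepsilon,\gamma_1>0$ there is $s_0>0$ such that, for unit vectors $y$ in any dimension:*

(a) *$\mathcal L(\beta,s_0)\le\rho_1+\varepsilon$;*

(b) *$\mathcal L(\langle b,y\rangle,s_0)\le\rho_2+\varepsilon$ if $y$ is at distance at least $\gamma_1$ from every coordinate axis;*

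(c) *$\mathbb P(|\langle b,y\rangle|\le s_0)\le\rho_2+\varepsilon$.*

*Proof.* Order the entries so that $|y_1|\ge|y_2|\ge\cdots$. For (b), put $h=\varepsilon\gamma_1/(2C_0)$. If $|y_2|\le h$, apply Lemma 5(c) to $(y_2,y_3,\dots)$ with $s_0\le h$.

Otherwise, it suffices to bound $\mathcal L(y_1\beta+y_2\beta',s_0)$ uniformly over $h\le|y_1|,|y_2|\le1$. If no $s_0$ worked, tightness and a convergent subsequence would give nonzero $y_1,y_2$ and a point $a$ with $\mathbb P(y_1\beta+y_2\beta'=a)\ge\rho_2+\varepsilon$. But Cauchy–Schwarz bounds this probability by $\sum_u\mathbb P(\beta=u)^2\le\rho_2$. The same compactness argument gives (a).

For (c), suppose $y$ is within $\gamma_2\le1/2$ of an axis. Chebyshev's inequality gives

$$\mathbb P(|\langle b,y\rangle|\le\sqrt{\gamma_2})\le\mathbb P(|\beta|\le4\sqrt{\gamma_2})+\gamma_2 .$$

This is at most $\rho_2+\varepsilon$ for small $\gamma_2$. For all other $y$, use (b) with $\gamma_2$. $\square$

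**Lemma 7.** *Let $X$ have any number of rows, and let $y$ be a fixed unit vector.*

(a) *If $\|y\|_\infty\max_j\|W_j\|\le\lambda$, then $\mathcal L(X^Ty,\sqrt{\lambda p})\le(C_0\sqrt\lambda)^p$.*

(b) *For all $\rho,\varepsilon,s_0>0$ there is $s>0$ such that $\mathcal L(\langle b,y\rangle,s_0)\le\rho$ implies $\mathcal L(X^Ty,s\sqrt p)\le(\rho+\varepsilon)^p$.*

*Proof.* Write $X^Ty=\sum_jZ_jW_j$, where the $Z_j$ are independent copies of $\langle b,y\rangle$. Let $\phi$ be their characteristic function, and fix $a\in\mathbb R^p$.

(a) By the Gaussian Fourier formula,

$$\mathbb P(\|X^Ty-a\|\le\sqrt{\lambda p})\le e^{p/2}\,\mathbb Ee^{-\|X^Ty-a\|^2/2\lambda}\le e^{p/2}\,\mathbb E\prod_j|\phi(\langle G,W_j\rangle/\sqrt\lambda)| .$$

By Lemma 5(b), $|\phi(u)|\le e^{-u^2/4}$ for $|u|\le u_0/\|y\|_\infty$. Therefore

$$\mathbb E|\phi(\|W_j\|G_1/\sqrt\lambda)|^{1/\|W_j\|^2}\le\mathbb Ee^{-G_1^2/4\lambda}+\mathbb P(|G_1|>u_0/\sqrt\lambda)\le(\sqrt2+1/u_0)\sqrt\lambda .$$

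Apply Lemma 5(d), using $\sum_j\|W_j\|^2=p$.

(b) Assume $\rho+\varepsilon<1$. Choose $\vartheta\in(0,1)$ with $e^\vartheta(\rho+\varepsilon/2)^{1-\vartheta}\le\rho+\varepsilon$. Then choose $\lambda>0$ with $(C_0\sqrt\lambda)^\vartheta\le\varepsilon$. Select rows $W_{j_1},\dots,W_{j_r}$, each at distance more than $\lambda$ from the span of its predecessors, until no further choice is possible.

Suppose $p-r\ge\vartheta p$. Project onto the orthogonal complement of the selected rows. All projected rows of $W$ have norm at most $\lambda$. Part (a) in dimension $p-r$ gives $\mathcal L(X^Ty,\sqrt{\lambda\vartheta p})\le\varepsilon^p$.

Otherwise, let $f_1,\dots,f_r$ be the Gram–Schmidt basis of the selected rows, and put $\zeta_i=\langle X^Ty-a,f_i\rangle$. Then $\zeta_i$ does not involve $Z_{j_1},\dots,Z_{j_{i-1}}$, and it involves $Z_{j_i}$ with a coefficient larger than $\lambda$.

Expose the unselected $Z_j$ first, and then $Z_{j_r},\dots,Z_{j_1}$. For a small constant $h$, the conditional mean of $e^{-\zeta_i^2/2h^2}$ is at most $\rho+e^{-\lambda^2s_0^2/2h^2}\le\rho+\varepsilon/2$. Lemma 5(e) gives

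$$\mathbb P(\|X^Ty-a\|^2\le2\vartheta h^2p)\le e^{\vartheta p}(\rho+\varepsilon/2)^{(1-\vartheta)p}\le(\rho+\varepsilon)^p. \qquad\square$$

Apply Lemmas 6(a) and 7(b) to a single row, projected onto $H^\perp$. We obtain $\gamma\in(0,1)$ such that, for every fixed subspace $H\subset\mathbb R^p$ of dimension $j<p$,

$$\mathbb P\big(\operatorname{dist}(X_1,H)\le\gamma\sqrt{p-j}\big)\le(\rho_1+\varepsilon/2)^{p-j}. \tag{10}$$

**Lemma 8.** *There is a constant $\delta\in(0,1)$ with the following property. Let $X$ have $N\ge\max(1,p-1)$ rows, and let $r=\lceil N^{4/5}\rceil$. With probability at least $1-C(\rho_2+\varepsilon)^N$, we have $\|Xz\|>2\delta\sqrt N$ for every unit $z$ such that $Wz$ is $(r,\delta)$-compressible.*

*Proof.* By Lemmas 6(c) and 5(e), there is $s\in(0,1)$ such that $\mathbb P(\|Xz\|\le s\sqrt N)\le(\rho_2+\varepsilon/2)^N$ for each unit $z$. Choose $\Lambda$ with $\mathbb P(\|X\|>\Lambda\sqrt N)\le\varepsilon^N$, and put $\delta=s/(2+6\Lambda)$.

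If $Wz$ is compressible, keep those of its $r$ largest entries that exceed $\delta/\sqrt r$ in absolute value. The resulting vector is within $2\delta$ of $Wz$. Its support lies in $\{j:\|W_j\|>\delta/\sqrt r\}$, a fixed set of at most $pr/\delta^2$ indices.

Hence the vectors $z$ in question have a $6\delta$-net of unit vectors of size at most $(1+pr/\delta^2)^r(3/\delta)^r=e^{o(N)}$. A union bound finishes the proof. $\square$

*Proof of Lemma 1.* Lemma 8 with $N=m$ handles compressible $Wz$. For any other unit $z$, the entries of $Wz$ outside its $r$ largest have absolute value at most $r^{-1/2}$ and total norm more than $\delta$. Lemma 5(c) gives $q(z,u)\le Cu$ for $u\ge r^{-1/2}$.

Fix a small $h>0$, and let $m$ be so large that $r^{-1/2}\le h$. These vectors $z$ have an $h$-net, taken among themselves, of size at most $(3/h)^p$. By (6) and Lemma 5(e), each net point satisfies

$$\mathbb P\big(\|Xz\|\le(1+\Lambda)h\sqrt m\big)\le(Ch)^m,$$

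where $C$ does not depend on $h$. The union bound is at most $(3C)^mh^{\kappa m-1}$, which is at most $\varepsilon^m/h$ for small $h$. Approximation on the event $\|X\|\le\Lambda\sqrt m$ finishes the proof. $\square$

*Proof of Lemma 2.* The first claim is (10) with $H=\{0\}$. Choose $\Lambda\ge1$ with $\mathbb P(\|X\|>\Lambda\sqrt p)\le\varepsilon^p$, and work on the event $\|X\|\le\Lambda\sqrt p$. Put $\gamma_1=\gamma/(4\Lambda)$. If no row is short and a unit vector $y$ is within $\gamma_1$ of an axis, then $\|X^Ty\|>\gamma\sqrt p/4$.

For every other unit $y$, Lemmas 6(b) and 7(b) give $\mathbb P(\|X^Ty\|\le s\sqrt p)\le(\rho_2+\varepsilon/2)^p$, with a constant $s>0$. Put $\delta_1=\min\{\gamma/4,\ s/(1+4\Lambda)\}$.

The $(\alpha m,\delta_1)$-compressible vectors of this second kind have a $4\delta_1$-net, taken among themselves, of size at most $(3e/(\alpha\delta_1))^{\alpha m}$. For small $\alpha$, the union bound is at most $(\rho_2+\varepsilon)^p$. $\square$

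The next lemma is the core of the argument. Directions with an unusually large small ball probability have superexponentially small measure, at every scale down to $\tau$.

**Lemma 9.** *Fix $\delta>0$ and put $L_0=2+8/\delta$. Let $p$ be large, let $r\ge p^{4/5}/2$ be an integer, and let $s\ge\tau$. Then the set*

$$\{z\in\mathbb R^p:\ \|z\|\le2,\ \ Wz\text{ is not }(r,\delta)\text{-compressible},\ \ q(z,s)>L_0s\}$$

*has measure at most $e^{-cp\log p}$ under $N(0,\mathbb I_p/p)$.*

*Proof.* Let $\phi_z(\theta)=\mathbb Ee^{i\theta\langle X_1,z\rangle}$. The Fejér kernel $\int(1-s|\theta|)_+e^{i\theta u}\,d\theta$ is nonnegative, and is at least $1/(2s)$ for $|u|\le s$. Thus

$$q(z,s)\le2s\int(1-s|\theta|)_+\,\phi_z(\theta)\,d\theta .$$

For $z$ in the stated set, the entries of $Wz$ outside its $r$ largest have absolute value at most $2/\sqrt r$ and total norm more than $\delta$. So $|\phi_z(\theta)|\le e^{-\delta^2\theta^2/4}$ for $|\theta|\le R_0:=u_0\sqrt r/2$. This range contributes at most $4/\delta$ to the integral.

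The remainder is a sum of at most $Cp$ real terms

$$F_R(z)=\int_{R<|\theta|\le2R}(1-s|\theta|)_+\,\phi_z(\theta)\,d\theta,\qquad R=2^jR_0<1/s,\quad j\ge0.$$

It therefore suffices to show that $\mathbb P(|F_R(G)|>p^{-2})\le e^{-cp\log p}$ for each such $R$, where $G\sim N(0,\mathbb I_p/p)$.

Let $k=2\lceil\sqrt p\rceil$, and let $X$ have $k$ rows. Expanding the $k$th power and integrating over $G$ gives

$$\mathbb EF_R(G)^k\le\mathbb EQ,\qquad Q=\int_\Theta e^{-\|X^T\theta\|^2/2p}\,d\theta, \tag{11}$$

where $\Theta=\{\theta\in\mathbb R^k:R<|\theta_i|\le2R\text{ for all }i\}$. We bound $Q$ in two ways.

*A moment bound.* Let $\Delta_i$ be the distance from $X_i$ to the span of $X_1,\dots,X_{i-1}$. If $\Delta_i>0$, the corresponding Gram–Schmidt coordinate of $X^T\theta$ is $\Delta_i\theta_i$ plus a function of $\theta_{i+1},\dots,\theta_k$. Integrating in the order $\theta_1,\theta_2,\dots$ gives

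$$Q\le\prod_{i=1}^k\min\{2R,\ \sqrt{2\pi p}/\Delta_i\}.$$

Choose a constant $a>1$ with $(\rho_1+\varepsilon)^a>\rho_1+\varepsilon/2$. By (10) and $R\le1/\tau$, the $a$th power of each factor has conditional mean, given the earlier rows, at most

$$C+(2/\tau)^a(\rho_1+\varepsilon/2)^{p-k}.$$

The second term tends to zero because $k=o(p)$. Hence

$$\mathbb EQ^a\le C^k. \tag{12}$$

*A bound off a rare event.* Put $\lambda=2/\sqrt k$, so that $\|\theta\|_\infty\le\lambda\|\theta\|$ on $\Theta$. Let $\mathcal E$ be the event that $\|X^T\theta\|\le\frac12\sqrt{\lambda p}\,\|\theta\|$ for some $\theta\in\Theta$.

Apply Lemma 7(a) to a $(1/p)$-net of the directions $\theta/\|\theta\|$, taken among those directions, and approximate on the event $\|X\|\le p$. Since $\sqrt\lambda\le Cp^{-1/8}$, this gives

$$\mathbb P(\mathcal E)\le(3p)^k(C_0\sqrt\lambda)^p+e^{-c_0p^2}\le e^{-cp\log p}.$$

Off $\mathcal E$, since $R\ge cp^{2/5}$,

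$$Q\le(2R)^ke^{-\sqrt k\,R^2/4}\le e^{-cp^{21/20}}.$$

Hölder's inequality and (12) now yield

$$\mathbb EQ\le C^k\,\mathbb P(\mathcal E)^{1-1/a}+e^{-cp^{21/20}}\le e^{-cp\log p}.$$

As $k$ is even, (11) and Markov's inequality give $\mathbb P(|F_R(G)|>p^{-2})\le p^{2k}\,\mathbb EQ\le e^{-cp\log p}$. $\square$

*Proof of Lemma 3.* We may assume that $p$ is large. Take $\delta$ and $r$ from Lemma 8 with $N=p-1$, and take $L_0$ from Lemma 9 with $\delta/2$. Choose $\Lambda\ge1$ with $\mathbb P(\|X\|>\Lambda\sqrt p)\le\varepsilon^p\le\tau$. Put $L=\max\{8,\ 4/\delta,\ 25\Lambda L_0\}$.

For $h\in\{\tau,2\tau,4\tau,\dots\}$ with $h<2/L$, let $\mathcal Z_h$ be the deterministic set of unit $z$ such that $Wz$ is not $(r,\delta)$-compressible and

$$q(z,h)>Lh/2,\qquad q(z,u)\le Lu\ \text{ for all }u\ge h.$$

There are at most $Cp$ such values of $h$.

*Reduction to $\mathcal Z_h$.* Work on the event of Lemma 8, with $\|X\|\le\Lambda\sqrt p$, and suppose that $(z,s)$ violates the conclusion. Then $s<1/L$, so $\|Xz\|<\delta\sqrt p$ and $Wz$ is not compressible.

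Let $h$ be the largest number of the form $2^j\tau$ with $q(z,h)>Lh/2$. Then $s\le h<2/L$, and maximality gives $z\in\mathcal Z_h$. So it suffices to bound the probability that some $z\in\mathcal Z_h$ has $\|Xz\|\le h\sqrt p$.

*A small net.* Let $\mathcal N$ be a maximal subset of $\mathcal Z_h$ with pairwise distances greater than $2h$. Fix $z\in\mathcal N$, and let $\omega$ be uniform in the unit ball. If $\|X_1\|\le\Lambda\sqrt p$, then $|\langle X_1,\omega\rangle|\le2\Lambda$ with probability at least $3/4$ over $\omega$. Therefore

$$\mathbb E_\omega\,q(z+h\omega,3\Lambda h)\ge\tfrac34\big(q(z,h)-\tau\big)\ge Lh/4 .$$

Since $q\le1$, a fraction at least $Lh/8\ge h$ of the points $z'$ in the ball of radius $h$ about $z$ satisfy

$$q(z',3\Lambda h)>Lh/8>L_0\cdot3\Lambda h .$$

Since $h<\delta/2$, these points lie in the set of Lemma 9 with parameters $\delta/2$ and $s=3\Lambda h$.

The balls are disjoint and have volume at least $(2h/\sqrt p)^p$. The Gaussian density on them is at least $(p/2\pi)^{p/2}e^{-2p}$. Lemma 9 thus gives

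$$|\mathcal N|\,h\,(h/10)^p\le e^{-cp\log p}.$$

*The union bound.* If some $z\in\mathcal Z_h$ has $\|Xz\|\le h\sqrt p$, then some $z_0\in\mathcal N$ has $\|Xz_0\|\le3\Lambda h\sqrt p$. For fixed $z_0$, this has probability at most $e^{p/2}(9L\Lambda h)^{p-1}$, by (6) and Lemma 5(e).

Summing over $\mathcal N$ and over $h\ge\tau$ gives at most $C^p\tau^{-2}e^{-cp\log p}$. This is at most $\varepsilon^p$ for large $p$. $\square$

*Proof of Lemma 4.* Obtain $\tilde X$ from $X$ by replacing its last column with $(Xe_p-tg)/\sqrt{1+t^2}$. Each row has the form $\tilde W^T(b,g_i)$, where $\tilde W$ has orthonormal columns. The coordinates of $(b,g_i)$ are independent and have bounded fourth moments. So, for unit $u$ and orthogonal projections $\mathcal P$ of rank $j$,

$$\mathbb E\langle\tilde X_i,u\rangle^2=1,\qquad\mathbb E\langle\tilde X_i,u\rangle^4\le C,\qquad\mathbb E\big(\|\mathcal P\tilde X_i\|^2-j\big)^2\le Cj. \tag{13}$$

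Put $H_p=\mathbb R^p$, and let $H_{j-1}$ be a hyperplane of $H_j$ orthogonal to $\tilde X_{p-j+1}$. If there are several, choose one using only the rows exposed so far. Let $\mathcal P_j$ project onto $H_j$, and put $a_j=\|\mathcal P_je_p\|^2$.

When $z$ is defined, $H_1$ is spanned by $(z_1,\dots,z_{p-1},\sqrt{1+t^2})$. Hence $\|z\|^{-2}\le a_1\le a_\ell$.

Condition on the rows defining $H_j$, and suppose $a_j>0$. Write $w$ for the next row and $u=\mathcal P_je_p/\sqrt{a_j}$. Then

$$a_{j-1}\le a_j(1-\psi),\qquad\psi=\frac{\langle w,u\rangle^2}{\max(\|\mathcal P_jw\|^2,\ j)}\in[0,1].$$

By (13) and $1/\max(y,j)\ge1/j-|y-j|/j^2$, we have $\mathbb E\psi\ge1/j-Cj^{-3/2}$ and $\mathbb E\psi^2\le C/j^2$. Using $(1-\psi)^\ell\le1-\ell\psi+\ell^2\psi^2/2$ and iterating,

$$\mathbb Ea_\ell^\ell\le\exp\sum_{j=\ell+1}^p\Big(-\frac\ell j+\frac{C\ell}{j^{3/2}}+\frac{C\ell^2}{j^2}\Big)\le\Big(\frac{C\ell}{p}\Big)^\ell. \qquad\square$$
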